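# Kernel-Induced Collapse in Sinkhorn Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn Descent (SD) computes a Sinkhorn barycenter by pushing a measure along the gradient taken in a reproducing kernel Hilbert space (RKHS). We show that the kernel can defeat the method on the real line, with a single source. For a fixed bimodal source and a uniform initialization, SD crushes each mode towards a point. Its error stays above a constant for $\exp(\Omega(1/\gamma))$ iterations, where $\gamma$ is the entropic regularization, while its stationarity measure becomes exponentially small. This happens with infinitely many particles and with step sizes independent of $\gamma$. Every smooth, translation-invariant, strictly positive definite kernel has such an instance. Without the kernel, the same accuracy is reached in a number of steps independent of $\gamma$. We also show that the collapse can be permanent. For every Gaussian kernel, adding outliers of mass $3/N$ to any non-Dirac source creates an open set of $N$-particle initializations from which SD converges to a strict saddle where $N-3$ particles coincide.

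## 1 Introduction

The Sinkhorn barycenter averages probability measures while respecting the geometry of the ground space. Shen, Wang, Ribeiro and Hassani (2020) proposed to compute it by composing small RKHS perturbations of the identity. They proved that the resulting method, SD, drives the Kernelized Sinkhorn Barycenter Discrepancy (KSBD) of its best iterate to zero at rate $O(1/t)$. They obtained global optimality when the iterates have a fully supported accumulation point.

Their paper leaves two matters open. Its constants contain a factor exponential in $1/\gamma$, whose removal is posed as a problem. It also notes that the restriction to an RKHS may cause an error, without estimating it.

Earlier results on the failure of such dynamics are of three kinds.

(i) A transport flow cannot split mass, so it can miss its target from a singular initial measure (Hardion and Lacombe, 2026).

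(ii) From a density, the *unkernelized* Sinkhorn flow cannot miss by much. Feng (2026) proved that its long-time squared Wasserstein distance to a compactly supported target in $\mathbb R^d$ is below $5.02\,\gamma d$.

(iii) Stein variational gradient descent underestimates variances when it has too few particles for the dimension (Zhuo et al., 2018; Ba et al., 2022).

None of these predicts trouble for SD on the line, started from a density. We identify a different obstruction, created by the kernel, and make the following contributions.

- We prove an $\exp(\Omega(1/\gamma))$ lower bound on the number of SD iterations needed to reach a fixed accuracy, on data independent of $\gamma$ (Theorem 1). Hence the exponential factor cannot be removed from any guarantee on the objective value. We find the exact orders of the collapse and of KSBD during this period.
- We show that the same update without the kernel reaches that accuracy in a bounded number of steps (Proposition 2).
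- We construct an open set of particle initializations, independent of $\gamma$, from which SD loses almost all the variance of the source forever (Theorem 2).

**Notations.** The ground set $\mathcal X\subset\mathbb R$ is a compact interval and the cost is $(x-y)^2/2$. The kernel is $k(x-y)$, where $k$ is smooth, even, nonconstant and positive definite. Its RKHS is $\mathcal H$, whose norm controls the $C^2(\mathcal X)$ norm. We write $W_p$ for the Wasserstein distances. Positive constants $c,C$ may change from line to line, but never depend on $\gamma$, the step sizes or the time. We write $a\asymp b$ for $cb\le a\le Cb$.

### 1.1 Related Work on Kernelized Descent

Carlier, Chizat and Laborde (2024) proved well-posedness of the unkernelized Sinkhorn flow and asked whether it reaches its target. Gretton et al. (2026) found exponentially small velocities for a proxy of this flow at two clusters with incorrect weights. In Theorem 1 the weights are correct, the gradient is exact, and the algorithm produces the clusters itself.

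Ordinary gradient descent with a small step avoids strict saddles from almost every initialization (Lee et al., 2019). Particle SD is gradient descent in the landmark metric of shape analysis (Micheli, Michor and Mumford, 2012), whose inverse degenerates when particles meet. Degenerate geometries are also known to create spurious stationary points for mirror descent (Chen, Li and So, 2024). Theorem 2 shows that for SD the degeneracy can make a strict saddle attract an open set. Our sign arguments for the Gaussian kernel are instances of classical total positivity (Karlin, 1968).

## 2 Sinkhorn Descent

For probability measures $\alpha,\beta$ on $\mathcal X$, let
$$\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\tfrac12(x-y)^2d\pi+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta).$$
The barycenter objective for sources $\beta_1,\dots,\beta_n$ is
$$\mathcal S_\gamma(\alpha)=\frac1n\sum_{i=1}^n\Big[\mathrm{OT}_\gamma(\alpha,\beta_i)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta_i,\beta_i)\Big].$$

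The optimal plan is unique and has density $\exp\big((f(x)+g(y)-\frac12(x-y)^2)/\gamma\big)$ with respect to $\alpha\otimes\beta$. One can take $f=g$ when $\alpha=\beta$ (Feydy et al., 2019). Its conditional law
$$P_x^{\alpha,\beta}(dy)\propto e^{(g(y)-(x-y)^2/2)/\gamma}\beta(dy)$$
is defined for every $x$. The mean $T_{\alpha,\beta}(x)$ of this law equals $x-f'(x)$, and
$$T_{\alpha,\beta}'(x)=\gamma^{-1}\operatorname{Var}P_x^{\alpha,\beta}.\tag{1}$$

**The algorithm.** Define the force and the velocity by
$$F_\alpha=\frac1n\sum_iT_{\alpha,\beta_i}-T_{\alpha,\alpha},\qquad V_\alpha(x)=\int k(x-y)F_\alpha(y)\,d\alpha(y).$$
SD is the iteration
$$\alpha^{t+1}=(\mathcal T_t)_\sharp\alpha^t,\qquad \mathcal T_t(x)=x+\eta_tV_{\alpha^t}(x),$$
and $\mathrm{KSBD}(\alpha)=\|V_\alpha\|_{\mathcal H}^2$. We allow variable steps $\eta_t>0$ and write $\tau_t=\sum_{s<t}\eta_s$.

**Small regularization.** By Theorem 1 of Genevay et al. (2019), for $\gamma\le1/2$ and with $C$ depending only on $\mathcal X$,
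$$0\le \mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12W_2^2(\alpha,\beta)\le C\gamma\log(1/\gamma).\tag{2}$$
Let $\bar\beta$ be the Wasserstein barycenter, whose quantile function is the average of those of the $\beta_i$. Since $W_2$ is the $L^2$ distance between quantile functions, (2) gives
$$\mathcal S_\gamma(\alpha)-\min\mathcal S_\gamma=\tfrac12W_2^2(\alpha,\bar\beta)+O(\gamma\log(1/\gamma)).\tag{3}$$

## 3 Methodology

**The mechanism, informally.** Suppose the source has two narrow modes at $\pm1$. SD must empty the gap between them while holding their centers in place. The simplest field that does so is $x(1-x^2)$, and a smooth kernel produces a similar one.

This field has slope $1$ at the origin and slope $-2$ at the modes. It therefore compresses the modes faster than it empties the gap. A compressed mode resists only in proportion to its width, because the kernel nearly cancels opposite forces on nearby points. The mass left in the gap thus continues to dominate, and the compression goes on.

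**Compressive kernels.** We now state the property of the kernel that makes this argument rigorous. Let $\mathcal X=[-L,L]$ with $L>1$, and suppose $k'<0$ on $(0,2L]$. Put
$$\kappa(x,y)=\frac{k(x-y)-k(x+y)}2,\qquad h(x)=\frac{\kappa(x,1)}{-k'(1)},\qquad R(x,y)=\frac{\kappa(x,y)}{h(x)}.$$
Since $k''(0)<0$, we have $\kappa(x,y)\asymp xy$ on $[0,L]^2$. Also $h'(0)=1$. The function $R$ is smooth, even in $x$ and odd in $y$, and $R(\cdot,1)$ is constant. Hence there is a smooth $G$ with
$$-\partial_xR(x,y)=xy(1-y)\,G(x,y).$$

**Definition 1.** The kernel is *compressive* on $[-L,L]$ if $k'<0$ on $(0,2L]$, $G>0$ on $[0,L]^2$, and
$$h(1)G(1,y)>\int_0^1xG(x,y)\,dx\qquad\text{for all }y\in[0,L].\tag{4}$$

The two sides of (4) measure the compression at a mode and the expansion at the origin.

**Proposition 1.** *Let $L>1$.*

*(i) The Gaussian kernel $e^{-x^2/2\sigma^2}$ is compressive for every $\sigma\ge1$.*

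*(ii) Let $\varphi$ be smooth, even and positive definite, with a spectral measure of infinite support. Then $\varphi(\cdot/\sigma)$ is compressive for all large $\sigma$.*

The proof is in Appendix A. Multiplying the data by $\lambda$ and $\gamma$ by $\lambda^2$ has the same effect on SD as dividing the bandwidth by $\lambda$. So (ii) provides a hard instance for each fixed smooth, translation-invariant, strictly positive definite kernel.

## 4 Analysis

### 4.1 An Exponential Lower Bound

Let $\mathcal X=[-L,L]$. We call a measure symmetric if it is invariant under $x\mapsto-x$.

**Assumption 1.** The measure $\alpha^0$ is symmetric. For some $A\ge1$ and $N\in[1,\infty]$,
$$\int|x|\,d\alpha^0\ge1+\frac1A,\qquad \frac sA-\frac1N\le\alpha^0([-s,s])\le As\quad(0\le s\le1).$$

For example, the uniform law on $[-3,3]$ satisfies this with $A=3$ and $N=\infty$. Finite $N$ accommodates particle grids.

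**Assumption 2.** Each $\beta_i$ is symmetric and has no atom at $0$. The numbers $m_i=\int|y|\,d\beta_i$ are at least $1/2$ and have average $1$. For some $w\le1/4$ and $\vartheta\ge0$,
$$\beta_i\big(\big||y|-m_i\big|>w\big)\le\vartheta.$$

For symmetric $\alpha$ with no atom at $0$, the force $F_\alpha$ is odd. Let $\mu$ be the law of $|x|$ under $\alpha$, and set
$$M=\int|1-y|\,d\mu,\qquad D=\int y(1-y)^2d\mu,\qquad E=\sup_W\Big|\int W(y)\big(F_\alpha(y)-(1-y)\big)d\mu\Big|,$$
where $W$ ranges over odd 1-Lipschitz functions. We have $D\le L^2M$ and $M=W_1(\alpha,\alpha_\circ)$, where
$$\alpha_\circ=\tfrac12(\delta_{-1}+\delta_1).$$
A subscript $t$ refers to $\alpha^t$.

The first lemma says that Lipschitz test functions hardly distinguish the Sinkhorn force from an attraction to $\pm1$.

**Lemma 1 (Weak force).** *Under Assumption 2, for $\gamma\le1$ and $0<r\le1/2$, with $C$ depending only on $L$,*
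$$E\le C\Big[(w+r+\gamma)M+\vartheta+\gamma^{-1/2}e^{-r^2/2\gamma}\Big].$$

Call a time $t$ *$\epsilon$-regular* if $D_t>0$, $\eta_t\le\epsilon$ and $E_t+\eta_tM_t\le\epsilon D_t$.

**Lemma 2 (Collapse).** *Let $k$ be compressive and let Assumption 1 hold. There are $\epsilon,c_0,C_0>0$, depending only on $k,L,A$, with the following property. If all times $s<t$ are $\epsilon$-regular and $1+\tau_t\le c_0N$, then $\alpha^t$ is a symmetric measure on $\mathcal X\setminus\{0\}$ and*
$$M_t\le\frac{C_0}{1+\tau_t},\qquad D_t\ge\frac{c_0}{1+\tau_t}.$$

Lemma 2 bounds $M_t/D_t$, and Lemma 1 then shows that $t$ is regular too. This induction gives our main result. All three proofs are in Appendix B.

**Theorem 1 (Exponentially long collapse).** *Let $k$ be compressive and let Assumptions 1 and 2 hold. There are $w_0,\eta_*,\gamma_0,c,C>0$, depending only on $k,L,A$, such that the following holds when $w\le w_0$, $\gamma\le\gamma_0$ and all $\eta_t\le\eta_*$. Put $v=W_2(\alpha_\circ,\bar\beta)$. For every $t$ with*
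$$1+\tau_t\le c\,\min\{e^{c/\gamma},\,N,\,1/\vartheta\},\tag{5}$$
*we have*
$$W_1(\alpha^t,\alpha_\circ)\asymp\frac1{1+\tau_t},\qquad \mathrm{KSBD}(\alpha^t)\asymp\frac1{(1+\tau_t)^2},\tag{6}$$
$$W_2(\alpha^t,\bar\beta)\ge v,\qquad \mathcal S_\gamma(\alpha^t)-\min\mathcal S_\gamma\ge\frac{v^2}2-C\gamma\log\frac1\gamma.\tag{7}$$

Thus no iterate in the range (5) is closer to the Wasserstein barycenter than two Dirac masses are. Since $\eta_*$ does not depend on $\gamma$, the slowness is not caused by small steps. For small $\gamma$, the theorem covers every step size allowed by the analysis of Shen et al.

### 4.2 Descent Without the Kernel

**Proposition 2.** *Let $\alpha^0$ be atomless and fix $\eta\in(0,1)$. Define measures on $\mathbb R$ by $\tilde\alpha^0=\alpha^0$ and $\tilde\alpha^{t+1}=(\mathrm{id}+\eta F_{\tilde\alpha^t})_\sharp\tilde\alpha^t$. For all fixed sources and every $t$,*
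$$\lim_{\gamma\to0}W_2(\tilde\alpha^t,\bar\beta)=(1-\eta)^t\,W_2(\alpha^0,\bar\beta).$$

The proof, a standard stability argument, is in Appendix C. With the same step size and small $\gamma$, the unkernelized method reaches distance $v/2$ in $O(\eta^{-1}\log(1/v))$ steps. The exponential cost in Theorem 1 is therefore due to the RKHS restriction.

### 4.3 Permanent Collapse

Theorem 1 uses symmetry, restricts the bandwidth and has a finite horizon. For a suitable open set of particle initializations, all three restrictions can be dropped. For $x\in\mathbb R^N$ write $\alpha_x=\frac1N\sum_i\delta_{x_i}$.

**Theorem 2 (An attracting strict saddle).** *Let $k$ be a Gaussian kernel of any bandwidth and let $N\ge5$. Let $\beta_0$ have compact support in $(0,\infty)$, mean $m$ and variance $v_0^2>0$. For sufficiently small $\ell>0$, take the single source*
$$\beta=\frac5{2N}\delta_0+\frac1{2N}\delta_{2\ell}+\Big(1-\frac3N\Big)\beta_0,$$
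*and let $\mathcal X$ contain its support in the interior. There are $\gamma_0>0$ and a nonempty open set $U\subset\mathbb R^N$ of configurations of distinct particles with the following property.*

*For all $\gamma\le\gamma_0$, all $x\in U$, and all steps $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, SD started at $\alpha_x$ converges to*
$$\alpha^\infty=\frac2N\delta_{p_1}+\frac1N\delta_{p_2}+\Big(1-\frac3N\Big)\delta_{p_3},\qquad |p-(0,\ell,m)|\le e^{-c/\gamma}.$$
*The limiting configuration is a critical point of $x\mapsto\mathcal S_\gamma(\alpha_x)$ at which the Hessian has a negative eigenvalue, and*
$$\mathcal S_\gamma(\alpha^\infty)=\Big(1-\frac3N\Big)\frac{v_0^2}2+\frac{\ell^2}{2N}+O\big(\gamma\log(1/\gamma)\big).$$

As $\gamma\to0$, a single particle at the mean of $\beta_0$ already attains loss $v_0^2/2$ for the source $\beta_0$. So for large $N$, SD does essentially no better than one particle.

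In the proof (Appendix D), two particles merge slowly at $0$. Through the kernel, this compresses the last $N-3$ particles at a higher rate, although these could lower the loss by separating.

## 5 Examples

In each example $\mathcal X=[-3,3]$, $k(x)=e^{-x^2/2}$ and $n=1$.

**Two Uniform Bumps.** Let $\alpha^0$ be uniform on $\mathcal X$ and let $\beta$ be uniform on $\{||y|-1|\le w_0\}$. Here $N=\infty$, $\vartheta=0$ and $v^2=w_0^2/3$. For small $\gamma$, SD needs at least $e^{c/\gamma}$ iterations to bring the loss below $w_0^2/7$. Shen et al. suggest stopping once KSBD falls below a tolerance. By (6), for any tolerance above $e^{-c/\gamma}$, this rule stops while the loss still exceeds $w_0^2/7$.

**Smooth Sources.** Taking $\vartheta=e^{-1/\gamma}$ allows a source with a smooth positive density on all of $\mathcal X$. The horizon remains exponential, although both the initialization and the barycenter are now fully supported.

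**Particle Grids.** For even $N$, the points $\pm3(2j-1)/N$ with $1\le j\le N/2$ satisfy Assumption 1 with $A=3$. For the uniform bumps, the lower bound becomes $c\min\{N,e^{c/\gamma}\}$ iterations. It grows with the number of particles.

## 6 Broader Impact

A small KSBD should not be read as evidence that SD has recovered the spread of a multimodal barycenter. Our results have three limits. Theorem 1 does not cover asymmetric data or times beyond (5). The open set in Theorem 2 is small. We have not optimized any constants.

## Appendix A. Proof of Proposition 1

Put $s=\sigma^{-2}$.

**(i)** The function $R(x,y)$ is a positive constant times $e^{-sy^2/2}\sinh(sxy)/\sinh(sx)$. We use the identity
$$\partial_u\frac{\sinh uy}{\sinh u}=\frac{y^2-1}{\sinh^2u}\int_0^u\sinh(\theta y)\sinh\theta\,d\theta,$$
which follows by differentiating the numerator in the quotient rule. With $\mathrm{sh}(u)=\sinh(u)/u$, it gives
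$$G(x,y)=\frac{a(y)}{\mathrm{sh}(sx)^2}\int_0^1\theta^2\,\mathrm{sh}(\theta sxy)\,\mathrm{sh}(\theta sx)\,d\theta,\qquad a(y)>0.$$
Thus $G>0$. The integral increases with $x$, so $G(x,y)\le\mathrm{sh}(s)^2G(1,y)$ for $x\le1$. Since $h(1)=e^{-s/2}\mathrm{sh}(s)$, condition (4) holds if $e^{s/2}\mathrm{sh}(s)<2$. For $s\le1$ the left side is at most $\sqrt e\,\sinh1<1.94$.

**(ii)** Since $\varphi''(0)<0$, we have $k'<0$ on $(0,2L]$ for large $\sigma$. Let $\nu$ be the spectral measure and $\nu_j$ its moments, which are finite because $\varphi$ is smooth. Then
$$\kappa(x,y)=\int\sin\frac{\omega x}\sigma\sin\frac{\omega y}\sigma\,d\nu=sxy\,\Phi(sx^2,sy^2),\qquad \Phi(p,q)=\int\frac{\sin\omega\sqrt p}{\sqrt p}\,\frac{\sin\omega\sqrt q}{\sqrt q}\,d\nu.$$
The function $\Phi$ is smooth on $[0,\infty)^2$, and $\Phi(0,0)=\nu_2>0$. By the strict Cauchy–Schwarz inequality,
$$b:=\partial_p\partial_q\log\Phi(0,0)=\frac{\nu_2\nu_6-\nu_4^2}{36\nu_2^2}>0.$$
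Now $R=-k'(1)\,y\,\Phi(sx^2,sy^2)/\Phi(sx^2,s)$. Logarithmic differentiation in $x$ gives
$$G(x,y)=-2k'(1)s^2(1+y)(b+o(1))$$
uniformly on $[0,L]^2$ as $s\to0$. Also $h(1)=\Phi(s,s)/\Phi(0,s)\to1$. So $G>0$, and the ratio of the two sides of (4) tends to $2$. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Proof of Lemma 1

Let $W$ be odd and 1-Lipschitz, and put $\rho(x)=||x|-1|$, so that $\int\rho\,d\alpha=M$. By symmetry, we must bound the $\alpha$-integral of $W$ times
$$F_\alpha(x)-(\operatorname{sgn}x-x)=\big(x-T_{\alpha,\alpha}(x)\big)+\frac1n\sum_i\big(T_{\alpha,\beta_i}(x)-m_i\operatorname{sgn}x\big).$$

**Self term.** The self plan $\pi$ is invariant under exchanging its variables. Hence
$$\Big|\int W(x)\big(x-T_{\alpha,\alpha}(x)\big)d\alpha\Big|=\frac12\Big|\int(W(x)-W(x'))(x-x')\,d\pi\Big|\le\frac12\int(x-x')^2d\pi.$$
If $|x-x'|\le r\le1/2$, then $|x-x'|\le\rho(x)+\rho(x')$. Such pairs contribute at most $2rM$ to the last integral.

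For the other pairs, write $\pi=e^{-(x-x')^2/2\gamma}\nu\otimes\nu$ with $\nu=e^{f/\gamma}\alpha$. Partition $\mathcal X$ into at most $C\gamma^{-1/2}$ intervals $I$ of length at most $\sqrt\gamma$. Then
$$1\ge e^{-1/2}\sum_I\nu(I)^2\ge c\sqrt\gamma\,\nu(\mathcal X)^2.$$
Therefore $\pi(|x-x'|>r)\le C\gamma^{-1/2}e^{-r^2/2\gamma}$.

**Source terms.** Let $\pi$ be the plan for $(\alpha,\beta_i)$, and decompose
$$\begin{aligned}W(x)(y-m_i\operatorname{sgn}x)={}&W(\operatorname{sgn}y)(y-m_i\operatorname{sgn}y)\\&+\big(W(x)-W(\operatorname{sgn}y)\big)(y-m_i\operatorname{sgn}y)\\&+m_iW(x)(\operatorname{sgn}y-\operatorname{sgn}x).\end{aligned}$$
The first term equals $W(1)(|y|-m_i)$ and integrates to zero. Since $|x-\operatorname{sgn}y|\le\rho(x)+2|x|\mathbf 1_{xy<0}$, the other two contribute at most
$$wM+C\vartheta+C\int|x|\,\mathbf 1_{\{xy<0,\ |y|\ge1/4\}}\,d\pi.$$
The potentials are even. So for $xy<0$, the density of $\pi$ at $(x,y)$ is $e^{-2|xy|/\gamma}$ times its density at $(x,-y)$. The last integral is therefore at most
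$$\int|x|e^{-|x|/2\gamma}d\alpha\le\gamma\,\alpha(|x|\le\tfrac12)+Le^{-1/4\gamma}\le2\gamma M+Le^{-r^2/2\gamma}.\qquad∎$$

### B.2 Proof of Lemma 2

Constants depend only on $k,L,A$ and are uniform over all sufficiently small $\epsilon$. Each estimate on the state at time $t$ uses regularity only at earlier times.

Define $\zeta(x)=\log x+\chi(x)$, where $\chi(x)=\int_0^x(1/h(u)-1/u)\,du$. Then $\zeta'=1/h$. The function $\chi$ is smooth and even on $\mathcal X$, and we extend it to $\mathbb R$ with these properties.

**Step 0: a regular step contracts in the coordinate $\zeta$.** By symmetry $V_t(x)=\int\kappa(x,y)F_t(y)\,d\mu_t$. So $V_t=hg_t$, where $g_t(x)=\int R(x,y)F_t(y)\,d\mu_t$. Apply the definition of $E_t$ to the odd functions $\partial_x^jR(x,\cdot)$ and $\partial_xR(x,\cdot)/x$. At a regular time this gives
$$\|g_t\|_{C^2}\le CM_t,\qquad -g_t'(x)=xD_t\big(\bar G_t(x)+O(\epsilon)\big).\tag{8}$$
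Here $\bar G_t(x)$ is the average of $G(x,y)$ under the probability measure $y(1-y)^2d\mu_t/D_t$. In particular $\|\eta_tV_t\|_{C^1}\le C\epsilon$, so $\mathcal T_t$ is odd and strictly increasing.

For $|a|\le1/2$, Taylor's formula gives
$$\zeta(x(1+a))-\zeta(x)=ax/h(x)+a^2\Theta(x,a),$$
with $\Theta$ smooth and even in $x$. Substitute $a=\eta_tV_t(x)/x$. The first term becomes $\eta_tg_t(x)$. The second is an even function of $C^2$ norm at most $C\eta_t^2M_t^2\le C\epsilon\eta_tD_t$, so its derivative is $O(\epsilon\eta_tD_tx)$. Therefore
$$\frac d{dx}\big[\zeta(\mathcal T_tx)-\zeta(x)\big]=-\eta_tD_t\,x\,\tilde G_t(x),\qquad \tilde G_t=\bar G_t+O(\epsilon)\asymp1.\tag{9}$$

For $x\in(0,L]$, let $x_t$ be its image after $t$ steps. Let $b_t$ be the image of $L$, and put $z_t=\zeta(b_t)-\zeta(x_t)\ge0$. By (9), $z_t$ is nonincreasing as long as $b_t\le L$.

**Step 1: $1/2\le b_t\le L$.** Suppose this holds up to a regular time $t$. From $z_t\le z_0$ we get
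$$x_t\ge cx,\qquad x_t\ge x-C(L-b_t).$$
The first inequality gives $\bar\kappa_t:=\int\kappa(b_t,y)\,d\mu_t\asymp1$.

Suppose $b_t$ is within a small constant of $L$. Then $b_t\ge1$, and the second inequality gives $\int y\,d\mu_t\ge1+1/(2A)$. Since $\kappa(b_t,\cdot)$ increases on $[0,b_t]$,
$$V_t(b_t)\le\kappa(b_t,1)\int(1-y)\,d\mu_t+C\epsilon<0.$$
If instead $b_t\le3/4$, then $V_t(b_t)\ge\bar\kappa_t/4-C\epsilon>0$. As $|b_{t+1}-b_t|\le C\epsilon$, the claim holds at time $t+1$. This also proves the first assertion of the lemma.

**Step 2: trajectories.** Introduce the clock
$$\Delta_t=\eta_tD_t\int_0^{b_t}u\,\tilde G_t(u)\,du\asymp\eta_tD_t,\qquad\Lambda_t=\sum_{s<t}\Delta_s.$$
For small $\epsilon$ we have $\Delta_t\le1$. By (9),
$$z_{t+1}=z_t-\Delta_t\omega_t,\qquad\omega_t=\frac{\int_{x_t}^{b_t}u\,\tilde G_t(u)\,du}{\int_0^{b_t}u\,\tilde G_t(u)\,du}.$$
Since $x_t\asymp e^{-z_t}$ and $b_t-x_t\asymp\min(z_t,1)$, we have
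$$c\min(z_t,1)\le\omega_t\le1,\qquad 1-\omega_t\le Ce^{-2z_t}.$$

Let $t_1$ be the first time, if any, with $z_{t_1}\le1$. For $s<t_1$,
$$0\le\Delta_s(1-\omega_s)\le C(z_s-z_{s+1})e^{-2z_s}\le C\int_{z_{s+1}}^{z_s}e^{-2z}dz.$$
These terms have a bounded sum, and $z_0=\log(1/x)+O(1)$. With $\xi_t=xe^{\Lambda_t}$, it follows that $z_t=-\log\xi_t+O(1)$ for $t\le t_1$. In particular $\xi_t\le C$ for $t\le t_1$, and $\xi_{t_1}\ge c$. From time $t_1$ on, $z_{t+1}\le(1-c\Delta_t)z_t$. Hence, for some constant $q_0\in(0,1/2]$,
$$x_t\asymp\min(1,\xi_t),\qquad b_t-x_t\le C\min(1,\xi_t^{-q_0}).\tag{10}$$

Assumption 1 implies $\int\phi\,d\mu_0\le A\int_0^L\phi\,dx$ for every nonincreasing $\phi\ge0$. So the spread $J_t=\int(b_t-y)\,d\mu_t$ satisfies $J_t\le Ce^{-q_0\Lambda_t}$.

**Step 3: the position of the mode.** Put $o_t=|b_t-1|$, so that $M_t\le o_t+J_t$. We have
$$V_t(b_t)=(1-b_t)\bar\kappa_t+O(J_t+E_t),\qquad E_t\le C\epsilon(o_t+J_t).$$
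Thus, for some constant $c_1>0$,
$$o_{t+1}\le(1-c_1\eta_t)o_t+C\eta_tJ_t.$$
Suppose that $J_t\le Ce^{-q\Lambda_t}$ and $q\Delta_t\le c_1\eta_t/2$ from some time $t_0$ on. Then $y_t=o_te^{q\Lambda_t}$ satisfies $y_{t+1}\le(1-c_1\eta_t/4)y_t+C\eta_t$. Therefore
$$o_te^{q\Lambda_t}\le\max\{o_{t_0}e^{q\Lambda_{t_0}},C\}\qquad(t\ge t_0).\tag{11}$$
Since $\Delta_t\le C\eta_t$, we may take $t_0=0$ and a small constant $q=q_1>0$. This gives
$$M_t\le o_t+J_t\le Ce^{-q_1\Lambda_t}.\tag{12}$$

**Step 4: compression outruns the clock.** By compactness, the ratio of the two sides of (4) is at least some $p'>1$. The same holds with $G(\cdot,y)$ replaced by its average $\bar G_t$. Fix $p\in(1,p')$.

The functions $\bar G_t$ are uniformly Lipschitz and bounded below. Hence, for small $o_t$ and $z_t$,
$$\omega_t=z_t\left(\frac{h(1)\bar G_t(1)}{\int_0^1u\,\bar G_t(u)\,du}+O(\epsilon+o_t+z_t)\right).$$
So $\omega_t\ge pz_t$ whenever $\epsilon$, $o_t$ and $z_t$ are below a fixed constant. By (10), (12) and $\xi_t\le Le^{\Lambda_t}$, this is the case once $\xi_t$ exceeds a constant $C_*>L$.

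At the first such time $\xi_t\le eC_*$, and afterwards $z_{t+1}\le(1-p\Delta_t)z_t$. Thus
$$b_t-x_t\le C\min(1,\xi_t^{-p}).$$
Because $p>1$, integration gives $J_t\le Ce^{-\Lambda_t}$. By (12), $\Delta_t\le c_1\eta_t/2$ once $\Lambda_t$ exceeds a constant. Applying (11) with $q=1$ from that time on yields
$$M_t\le Ce^{-\Lambda_t}.\tag{13}$$

**Step 5: mass remains in the gap.** By (13), $e^{\Lambda_{t+1}}-e^{\Lambda_t}\le C\eta_t$, so $e^{\Lambda_t}\le C(1+\tau_t)$. By (10), for a small constant $\theta$, every initial point in
$$\big(\theta e^{-\Lambda_t}/(2A^2),\ \theta e^{-\Lambda_t}\big]$$
has $x_t\in[c,1/2]$. This interval has $\mu_0$-mass at least $\theta e^{-\Lambda_t}/(2A)-1/N$. That is at least $ce^{-\Lambda_t}$ when $1+\tau_t\le c_0N$ and $c_0$ is small. Hence $D_t\ge ce^{-\Lambda_t}$.

The same bound at earlier times gives $e^{\Lambda_{s+1}}-e^{\Lambda_s}\ge c\eta_s$. Therefore $e^{\Lambda_t}\asymp1+\tau_t$, and the lemma follows. ∎

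### B.3 Proof of Theorem 1

Fix $\epsilon,c_0,C_0$ from Lemma 2, and take $c\le c_0$ in (5). Suppose that $t$ satisfies (5) and that all earlier times are regular. Then $M_t\le CD_t$ and $D_t\ge c_0/(1+\tau_t)$. Lemma 1 gives
$$E_t+\eta_tM_t\le C(w_0+r+\gamma_0+\eta_*)D_t+C\big(\vartheta+\gamma^{-1/2}e^{-r^2/2\gamma}\big).$$
Choose $w_0$, $r$, $\gamma_0$ and $\eta_*\le\epsilon$ so that the first term is at most $\epsilon D_t/2$. Decrease $\gamma_0$ so that the second is at most $C(\vartheta+e^{-r^2/4\gamma})$. This is at most $\epsilon D_t/2$ if the constant in (5) is small. So $t$ is regular.

By induction, $M_t\asymp D_t\asymp(1+\tau_t)^{-1}$ throughout (5). This is the first estimate in (6).

Next, $\|V_t\|_{\mathcal H}=\sup_{\|W\|_{\mathcal H}\le1}\int WF_t\,d\alpha^t$. Only the odd part of $W$ contributes, and it is $C$-Lipschitz. Thus $\|V_t\|_{\mathcal H}\le C(M_t+E_t)$. Conversely, (8) gives $cD_t\le|g_t'(1)|\le C\|V_t\|_{\mathcal H}$. This proves the estimate for KSBD.

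Finally, let $Q$, $Y$ and $Y_i$ be the quantile functions of the absolute value under $\alpha^t$, $\bar\beta$ and $\beta_i$. Then $Y-1=\frac1n\sum_i(Y_i-m_i)$ and $\int(Y-1)^2=v^2$. Hence
$$W_2^2(\alpha^t,\bar\beta)=v^2+\int(Q-1)^2-2\int(Q-1)(Y-1)\ge v^2+\frac{D_t}L-2wM_t-2L^2\vartheta.$$
After decreasing $w_0$ and the constant in (5), the right side is at least $v^2$. Now (3) gives (7). ∎

## Appendix C. Proof of Proposition 2

Let $Q_0$ and $Y_i$ be the quantile functions of $\alpha^0$ and $\beta_i$. Put $Y=\frac1n\sum_iY_i$ and $Q_t=Y+(1-\eta)^t(Q_0-Y)$. Each $Q_t$ is strictly increasing.

Assume inductively that $\tilde\alpha^t$ is the law of $X_\gamma(u)$, where $u$ is uniform on $(0,1)$, the $X_\gamma$ are uniformly bounded, and $X_\gamma\to Q_t$ in $L^2$. Given $u$, draw $Z_\gamma$ from $P^{\tilde\alpha^t,\beta_i}_{X_\gamma(u)}$.

By (2), every limit in law $(u,Z)$ of $(u,Z_\gamma)$ makes $(Q_t(u),Z)$ an optimal coupling. The optimal coupling on the line is the monotone one, so $Z=Y_i(u)$. Approximating $Y_i$ in $L^2$ by continuous functions shows that $Z_\gamma\to Y_i(u)$ in $L^2$. Conditioning on $u$ gives $T_{\tilde\alpha^t,\beta_i}(X_\gamma)\to Y_i$.

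By Jensen's inequality and (2),
$$\|T_{\tilde\alpha^t,\tilde\alpha^t}(X_\gamma)-X_\gamma\|_2^2\le2\,\mathrm{OT}_\gamma(\tilde\alpha^t,\tilde\alpha^t)\to0.$$
So the updated positions are uniformly bounded and converge in $L^2$ to $Q_t+\eta(Y-Q_t)=Q_{t+1}$. The claim follows from $\|Q_t-Y\|_2=(1-\eta)^t\|Q_0-Y\|_2$. ∎

## Appendix D. Proof of Permanent Collapse

Take $4\ell\le\min\operatorname{supp}\beta_0$ and put $a=(0,\ell,m)$. Divide the particles into the groups $I_1=\{1,2\}$, $I_2=\{3\}$ and $I_3=\{4,\dots,N\}$, of sizes $n_1,n_2,n_3$. Once $\ell$ is fixed, constants may depend on $k,N,\beta_0,\ell$ and $\mathcal X$.

### D.1 Choice of $\ell$

Write $k_y=k(\cdot-y)$ and $\dot k_0=\partial_yk_y|_{y=0}$. Let $\psi$ be the component of $\dot k_0$ orthogonal in $\mathcal H$ to $k_0,k_\ell,k_m$. These four functions are linearly independent. Hence $\psi(a_j)=0$ for each $j$, and $\psi'(0)=\|\psi\|_{\mathcal H}^2>0$.

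**Lemma 3.** *The ratio $\psi'(m)/\psi'(0)$ tends to $+\infty$ as $\ell\to0$.*

*Proof.* With $s=\sigma^{-2}$, the function $\psi$ is a multiple of $e^{-sx^2/2}P(x)$, where $P$ has a unit coefficient vector in the basis
$$1,\qquad x,\qquad(e^{s\ell x}-1-s\ell x)/\ell^2,\qquad e^{smx}.$$
Every sequence $\ell\to0$ has a subsequence along which $P$ converges, locally with all derivatives, to a nonzero $P_0\in\operatorname{span}\{1,x,x^2,e^{smx}\}$. The limit satisfies $P_0(0)=P_0'(0)=P_0(m)=0$.

By Rolle's theorem, $P_0$ has at most three real zeros counted with multiplicity. So $P_0''(0)$ and $P_0'(m)$ are nonzero and have opposite signs. From $P(0)=P(\ell)=0$ we get $P'(0)=-\frac\ell2(P_0''(0)+o(1))$. Hence $P'(m)/P'(0)\to+\infty$. ∎

Fix any $\ell$ small enough that $\psi'(m)\ge6\psi'(0)$.

### D.2 The Forces

Let $B$ be the box of configurations with $|x_i-a_j|\le\ell/10$ for all $i\in I_j$ and all $j$. Put $F_i=F_{\alpha_x}(x_i)$, which is bounded, and $S_j=\sum_{i\in I_j}F_i$.

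**Lemma 4.** *For small $\gamma$, the following hold on $B$.*

*(i) $S_j=n_ja_j-\sum_{i\in I_j}x_i+\rho_j(x)$, where $\|\rho\|_{C^1(B)}\le e^{-c/\gamma}$.*

*(ii) If $\delta=x_2-x_1>0$, then $F_1-F_2\ge c\delta^3$.*

*(iii) If $x_4=\dots=x_N$, then $F_{\alpha_x}'(x_4)>0$.*

*Proof.* We regard the plans as measures on particle labels, so that their marginals do not depend on $x$. Write $P^\beta_u$ and $P^\alpha_u$ for the conditional laws of the source plan and the self plan.

**Self plan.** Its entries are $\nu_i\nu_je^{-(x_i-x_j)^2/2\gamma}$, with row sums $1/N$. The diagonal entries give $\nu_i\le N^{-1/2}$, and the row sums then give $\nu_i\ge N^{-3/2}$. In particular, pairs from different groups have total mass at most $e^{-c/\gamma}$.

**Source plan.** The atom at $0$ receives mass at least $1/(2N)$ from outside $I_1$. Since $P_u^\beta(\{0\})$ decreases in $u$, we get $P_{x_3}^\beta(\{0\})\ge1/(2N)$. All other points of the source lie at or above $2\ell$. Exponential tilting therefore gives
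$$P_u^\beta(y\ne0)\le2Ne^{-2\ell(x_3-u)/\gamma}\le2Ne^{-1.6\ell^2/\gamma}\qquad(|u|\le\ell/10).\tag{14}$$

The sets $Z_1=(I_1\cup I_2)\times\operatorname{supp}\beta_0$ and $Z_2=I_3\times\{0,2\ell\}$ have equal mass, by the marginal constraints. Take $(i,y)\in Z_1$ and $(j,y')\in Z_2$. Exchanging $y$ and $y'$ multiplies the product of the two densities by $e^{(x_j-x_i)(y-y')/\gamma}\ge e^{c/\gamma}$. Hence $\pi(Z_1)\pi(Z_2)\le e^{-c/\gamma}$. Together with (14), this shows that $Z=Z_1\cup Z_2\cup(I_1\times\{2\ell\})$ has mass at most $e^{-c/\gamma}$.

**(i)** Off $Z$, the function $y\mathbf 1_{I_j}(i)$ equals a function $\phi_j(y)$, namely
$$\phi_1=0,\qquad\phi_2=y\mathbf 1_{\{2\ell\}},\qquad\phi_3=y\mathbf 1_{\operatorname{supp}\beta_0}.$$
Moreover $N\int\phi_j\,d\beta=n_ja_j$. In the self term, pairs within one group cancel by symmetry. Thus
$$\rho_j=N\int_Z\big(y\mathbf 1_{I_j}(i)-\phi_j(y)\big)d\pi+N\sum_{i\in I_j,\ i'\notin I_j}(x_i-x_{i'})\pi^{\rm self}_{ii'},$$
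which is exponentially small.

Both plans depend smoothly on $x$. This follows from the implicit function theorem for the finite-dimensional semi-dual, whose Hessian is negative definite modulo constants.

Let $\varsigma$ be the derivative of either log-density in a unit direction. It is the sum of a function of the first variable, a function of the second, and a term bounded by $C/\gamma$. Since the marginals are fixed, $\varsigma$ is orthogonal in $L^2(\pi)$ to the first two summands. Hence $\|\varsigma\|_{L^2(\pi)}\le C/\gamma$. Differentiating the formula for $\rho_j$ and applying Cauchy–Schwarz gives $|\nabla\rho_j|\le C\gamma^{-1}e^{-c/\gamma}$, which proves (i).

**(ii)** By (1),
$$F_1-F_2=\frac1\gamma\int_{x_1}^{x_2}\big(\operatorname{Var}P^\alpha_u-\operatorname{Var}P^\beta_u\big)du.$$
Let $P_i\propto\nu_ie^{-(u-x_i)^2/2\gamma}$ be the weights of $P_u^\alpha$. For $u\in[x_1,x_2]$, the nearest particle lies in $I_1$, so $P_1+P_2\ge c$. Also $|u-x_3|\le1.2\ell$, so $P_3\ge ce^{-0.72\ell^2/\gamma}$. Therefore
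$$\operatorname{Var}P^\alpha_u=\sum_{i<j}P_iP_j(x_i-x_j)^2\ge P_1P_2\delta^2+ce^{-0.72\ell^2/\gamma}.$$
By (14), the last term exceeds $\operatorname{Var}P_u^\beta$ for small $\gamma$. Within distance $\min(\delta/2,\gamma/\delta)$ of the midpoint of $x_1$ and $x_2$, we have $P_1P_2\ge c$. So $F_1-F_2\ge c\min(\delta^3/\gamma,\delta)\ge c\delta^3$.

**(iii)** In this case the mass bounds show that $P^\beta_{x_4}$ and $P_{x_4}^\alpha$ are exponentially close in total variation to $\beta_0$ and $\delta_{x_4}$. By (1), $\gamma F'_{\alpha_x}(x_4)=v_0^2+o(1)$. ∎

### D.3 Proof of Theorem 2

For an ordered configuration $x_1<\dots<x_N$ in $B$, put
$$p=(x_1,x_3,x_4),\quad\delta=x_2-x_1,\quad r=x_N-x_4,\quad D=\tfrac12\delta(F_1-F_2),\quad q=|S|+D.$$
Lemma 4 gives $c\delta^4\le D\le C\delta$. For a small constant $\epsilon$, consider the following sets of ordered configurations:
$$\Omega=\{|p-a|\le\epsilon,\ \delta\le\epsilon,\ r\le\delta^5\},\qquad U=\{|p-a|<\epsilon^2,\ \delta<\epsilon^2,\ r<\delta^5/2\}.$$
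The set $U$ is open and nonempty. Choose $\gamma_0$ so that $\|\rho\|_{C^1(B)}\le\epsilon^2$. The constants below do not depend on $\epsilon$.

**One step from $\Omega$.** On $\Omega$ we have $q\le C\epsilon$ and $r\le C\epsilon D$. The update is $x_i\mapsto x_i+\theta W(x_i)$, where $\theta=\eta_t/N$ and $W=\sum_iF_ik_{x_i}$. Since $F_2\delta=S_1\delta/2-D$, Taylor expansion in $\mathcal H$ gives
$$W=W_0+O(\epsilon q),\qquad W_0=\sum_jS_jk_{a_j}-D\dot k_0.$$
In particular $|W'|\le C\epsilon$, so the order of the particles is preserved.

The function $W_0+D\psi$ lies in the span of the $k_{a_j}$. It is therefore determined linearly by the vector $W_0(a)=(W_0(a_j))_j$. So there are fixed $\lambda,\lambda'\in\mathbb R^3$ with
$$W_0'(0)=-D\psi'(0)+\lambda\cdot W_0(a),\qquad W_0'(m)=-D\psi'(m)+\lambda'\cdot W_0(a).$$

Write $\Delta$ for the change in one step. By the mean value theorem, up to errors $O(\epsilon\theta q)$,
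$$\Delta p=\theta W_0(a),\qquad\Delta\log\delta=\theta W_0'(0),\qquad\Delta\log r=\theta W_0'(m).$$
Consequently,
$$\begin{aligned}\Delta(\log\delta-\lambda\cdot p)&=-\theta D\psi'(0)+O(\epsilon\theta q),\\\Delta(\log r-\lambda'\cdot p)&=-\theta D\psi'(m)+O(\epsilon\theta q).\end{aligned}\tag{15}$$

The new configuration lies in $B$, so Lemma 4(i) gives
$$\Delta S=-\theta\,\Gamma KS+O(\theta D+\epsilon\theta q),$$
where $\Gamma=\operatorname{diag}(n_j)$ and $K=(k(a_i-a_j))_{ij}$. The matrix $\Gamma K$ is self-adjoint and positive definite for the norm $|S|_*^2=S^\top\Gamma^{-1}S$, and its trace is $N$. Since $\theta\le1/N$,
$$|S+\Delta S|_*\le(1-c\theta)|S|_*+C\theta D.\tag{16}$$

Define
$$\Phi=\log\delta-\lambda\cdot p+\sqrt\epsilon\,|S|_*,\qquad\Psi=\log\frac r{\delta^5}-(\lambda'-5\lambda)\cdot p+\sqrt\epsilon\,|S|_*.$$
For small $\epsilon$, (15), (16) and $\psi'(m)\ge6\psi'(0)$ give
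$$\Delta\Phi\le-c\theta D,\qquad\Delta\Psi\le0.\tag{17}$$

**Trapping.** Start in $U$, and suppose the iterates up to time $t$ lie in $\Omega$. Then $|p-a|+|S|\le C\epsilon$ up to time $t+1$. So (17) gives $\delta\le2\epsilon^2$ and $r\le\delta^5$ up to that time, and hence $D\le C\epsilon^2$.

Initially $|S|\le C\epsilon^2$, so (16) gives $|S|\le C\epsilon^2$ at time $t+1$. Lemma 4(i) then yields $|p-a|\le C\epsilon^2\le\epsilon$. Thus the iterates never leave $\Omega$.

**Convergence.** The sequence $\Phi_t=\log\delta_t+O(1)$ is nonincreasing. If it were bounded below, then $\delta_t$ and $D_t$ would be bounded away from zero. This contradicts (17), because $\sum_t\eta_t=\infty$. Hence $\delta_t$, $r_t$ and $D_t$ tend to zero, and (16) gives $S\to0$.

Every accumulation point therefore has the form $x(p)=(p_1,p_1,p_2,p_3,\dots,p_3)$, with
$$p=a+\Gamma^{-1}\rho(x(p)).$$
Since $\rho$ has a small Lipschitz constant, this equation has at most one solution with $x(p)\in B$. So the iterates converge, and $|p-a|\le e^{-c/\gamma}$. The formula for the loss follows from (2) and the monotone coupling.

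**The limit is a strict saddle.** The first variation of the objective gives $\partial_{x_i}\mathcal S_\gamma(\alpha_x)=-F_i/N$. At the limit, the forces are equal within each group and sum to zero, so they all vanish.

Now move particles 4 and 5 to $p_3+u$ and $p_3-u$, and let $F^{(u)}$ be the resulting force. The derivative of the objective in $u$ is
$$-\frac1N\big(F^{(u)}(p_3+u)-F^{(u)}(p_3-u)\big)=-\frac{2u}N\big(F'_{\alpha^\infty}(p_3)+o(1)\big).$$
By Lemma 4(iii), the second derivative at $u=0$ is negative. ∎
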